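# The axis selected by the nearest neighbour index of nonlinear PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Girard's Auto-Associative Composite (AAC) models choose their axes by maximizing the number of points whose nearest neighbour survives projection. We ask what such an axis estimates. For $N$ observations with a density in $\mathbb R^n$, we show that the index is uniformly equivalent to $N^{1/n}$ times an explicit functional. For Gaussian data this functional is proportional to the projected standard deviation, so that the index recovers the first principal axis. For data spread uniformly around a curve it measures a width, and the selected axis may fold the curve. We then prove that the selected axis is asymptotically normal, at the rate $(N^{1/n}\log N)^{-1/4}$. The variance is explicit. It is governed by a two-level random energy model, which is in one phase for $n=2$ and in the other for $n\ge3$. Finally, on Gaussian data, averaging the index instead of maximizing it multiplies the exponent of the rate by four.

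## 1 Problem statement

Let $x^1,\dots,x^N$ be independent observations in $\mathbb R^n$, with $n\ge2$ fixed. For $a$ in the unit sphere $\mathbb S$, write $P^ax=\langle a,x\rangle$. We first recall the index and review related work. Section 2 gives the limit of the index, Section 3 the distribution of its maximizer, and Section 4 an example.

### 1.1 The nearest neighbour index

Introduce a ball, a slab and their union:
$$B(x,y)=\{z:\|z-x\|<\|y-x\|\},\quad S_a(x,y)=\{z:|P^a(z-x)|<|P^a(y-x)|\},\quad A_a=B\cup S_a .$$
An ordered pair $(x^i,x^j)$, $i\ne j$, is *preserved* by $a$ if $A_a(x^i,x^j)$ contains no third observation. This means that $x^j$ is the nearest neighbour of $x^i$ both before and after projection. The index $I(a)$ of [6, 13] is the number of preserved pairs. The first axis $\hat a$ of an AAC model is a global maximizer of $I$, and $K_1=I(\hat a)/N$ is its parametrization ratio.

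The index was designed to detect projections that are nearly injective on the data. Unlike the projected variance, it is not defined from a functional of the distribution. Hence our question: *what does $\hat a$ estimate, and how accurately?* In particular, does this generalization of PCA find the PCA axis when the data are Gaussian?

### 1.2 Some related results

Girard and Iovleff [14] replace $I$ by a ratio of quadratic forms, and they recover PCA by taking the variance as index. Hofmeyr [15] proves the consistency of another matrix built from neighbouring pairs. Neither paper analyses $I$ itself.

Other works consider projections chosen independently of the data. Li and Malik [17] bound the probability that a random line reverses two distances. Sao [19] studies the survival of the nearest of finitely many Gaussian candidates as the dimension grows. Barnes et al. [1] compare by simulation the nearest neighbour graphs of a spatial cloud and of its planar projection.

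We know of no limit theorem, or even consistency result, for $\hat a$. The cube root theory of discontinuous criteria [16] does not apply, since $I$ is not an empirical mean and its fluctuations decorrelate over angles tending to zero.

## 2 The limit index

### 2.1 Notations and assumptions

Put $m=n-1$, $\lambda=N^{1/n}$, $L=\log N$ and $\delta=L^2/N$. The letters $c,C$ denote positive constants. The law $\mu$ of the observations satisfies:

**(A1)** $\mu$ has a positive $C^1$ density $f$, with $f(x)\le Ce^{-c\|x\|^2}$ and $\|\nabla\log f(x)\|\le C(1+\|x\|)$.

This covers any compactly supported law, for instance on a manifold, blurred by a nondegenerate Gaussian noise. The density of $P^ax^1$ is denoted by $f_a$, and the volume of the unit ball by $v_n$.

**Definition 2.1** *With $c_n=\int_{\mathbb R^m}e^{-v_n\|u\|^n}du$, the limit index is*
$$J(a)=c_n\int_{\mathbb R^n}\frac{f(x)^{1+1/n}}{f_a(P^ax)}\,dx=c_n\int_{\mathbb R}E\big[f(x^1)^{1/n}\,\big|\,P^ax^1=t\big]\,dt. \tag{1}$$

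The last integrand is continuous in $a$ and bounded by $Ce^{-ct^2/n}$. Thus $J$ is continuous and positive. We write $J^*=\max J$.

**Definition 2.2** *A pair $(x,y)$ is light for $a$ if $B(x,y)$ and $S_a(x,y)$ both have $\mu$-mass at most $\delta$. The number of light preserved pairs is denoted by $F_a$.*

For fixed $a$, $P(F_a\ne I(a))\le N^2(1-\delta)^{N-2}$. This is *negligible*, that is, smaller than every power of $1/N$.

We borrow a notation from random matrix theory. Write $Y\prec u$, or $Y=O_\prec(u)$, if $\|Y\|_p\le C_{p,\varepsilon}N^\varepsilon u$ for all $p\ge1$ and $\varepsilon>0$, uniformly in axes, points and indices. This relation is stable under products, conditional expectations, and maxima of polynomially many variables.

### 2.2 Approximation property

**Theorem 1** *Under (A1), for every $\varepsilon>0$, almost surely,*
$$\sup_{a\in\mathbb S}|I(a)-\lambda J(a)|=O(\lambda^{1/2+\varepsilon}).$$
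*Hence $K_1\sim J^*N^{1/n-1}$, and every limit point of $\hat a$ maximizes $J$.*

Three lemmas are needed. All lemmas are proved in the appendix.

**Lemma 2.1** $EF_a=\lambda J(a)+O_\prec(1)$.

**Lemma 2.2** *Let $\mathcal F_k=\sigma(x^1,\dots,x^k)$, $\Delta_k(a)=E[F_a|\mathcal F_k]-E[F_a|\mathcal F_{k-1}]$ and $V_k(a,b)=E[\Delta_k(a)\Delta_k(b)|\mathcal F_{k-1}]$. Then*
$$|\Delta_k(a)|\le C,\quad V_k(a,a)\prec\lambda/N,\quad V_k(a,b)-EV_k(a,b)\prec\sqrt\lambda/N,\quad F_a-EF_a\prec\sqrt\lambda .$$

**Lemma 2.3** *Let $K=3n+2$ and let $\mathcal A\subset\mathbb S$ be a deterministic set of $O(N^{Km})$ points. With probability $1-O(N^{-3/2})$, we have $|I(b)-F_a|\le C$ for all $a\in\mathcal A$ and $b\in\mathbb S$ such that $\|b-a\|\le N^{-K}$.*

**Proof of Theorem 1:** Take for $\mathcal A$ an $N^{-K}$-net of $\mathbb S$. Lemmas 2.1 and 2.2 give $\max_{\mathcal A}|F_a-\lambda J(a)|\prec\sqrt\lambda$. Conclude with Markov's inequality, Lemma 2.3 and the Borel–Cantelli lemma. □

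### 2.3 Comparison with PCA

**Corollary 2.1** *If $\mu$ is Gaussian with invertible covariance $\Sigma$, then*
$$J(a)=c_n\sqrt n\,\Big(\frac n{n+1}\Big)^{m/2}(\det\Sigma)^{-1/(2n)}\sqrt{\langle a,\Sigma a\rangle}.$$
*If the largest eigenvalue of $\Sigma$ is simple, the axis $[\hat a]$ converges almost surely to the first principal axis.*

**Proof:** We may assume that $\mu$ is centered. Given $P^ax^1=t$, the variable $\langle x^1,\Sigma^{-1}x^1\rangle$ is distributed as $t^2/\langle a,\Sigma a\rangle+\chi^2_m$. Insert this in (1), use $Ee^{-\chi^2_m/(2n)}=(1+1/n)^{-m/2}$, and integrate in $t$. □

## 3 Distribution of the selected axis

### 3.1 The limit law

We add an assumption.

**(A2)** $J$ is maximal only at $\pm a^*$ and is $C^2$ near $a^*$. The Hessian $H$ of $-\log J$ on $\mathbb S$ at $a^*$ is positive definite.

Identify $[a^*]^\perp$ with $\mathbb R^m$. Let $\rho_n$ be the volume of $B(x,y)$ divided by that of $B(x,y)\cup B(y,x)$. This is the classical probability of mutual neighbours [20]. Put
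$$\tau=\rho_n^{m/n},\qquad \sigma_1^2=\frac{1+\tau}2,\qquad\sigma_2^2=\frac{3+\tau}6,\qquad\sigma^2=\sigma_1^2+\sigma_2^2=1+\frac{2\tau}3 .$$
The constants of the limit law are
$$\beta_2^2=\frac3{4\sigma_1^2},\quad\kappa_2=\frac{\sqrt3}2\sigma_1+\sigma_2,\qquad\text{and, for }n\ge3,\qquad\beta_n^2=\frac{(n-1)(4n-1)}{2n\sigma^2},\quad\kappa_n=\sigma^2\beta_n .$$

**Theorem 2** *Assume (A1) and (A2). Let $\hat a$ be any measurable maximizer of $I$ with $\langle\hat a,a^*\rangle\ge0$. Then, in distribution:*

1. $\big(\beta_n^2J^*N^{1/n}\log N\big)^{1/4}(\hat a-a^*)\to\mathcal N(0,H^{-1})$, *a normal law on $[a^*]^\perp$.*
2. *There is a deterministic sequence $i_N=\lambda J^*+(\kappa_n+o(1))\sqrt{\lambda J^*L}$ such that $\beta_n\sqrt{L/(\lambda J^*)}\,(I(\hat a)-i_N)$ tends to the standard Gumbel law.*
3. *The convergence is joint, and the two limits are independent.*

For Gaussian data with eigenvalues $s_1>s_2\ge\dots\ge s_n>0$, Corollary 2.1 shows that (A2) holds with
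$$H^{-1}=\mathrm{diag}\Big(\frac{s_1}{s_1-s_k}\Big)_{2\le k\le n}.$$

### 3.2 Reduction to independent cells

The proof uses four lemmas. The first one shows that the index fluctuates on two angular scales. A rotation of order $1/N$ changes the points lying in the slabs. A larger one, of order $\lambda^{-m}$, changes the neighbouring pairs whose slab is thin.

**Lemma 3.1** *Let $\Gamma(a,b)=\mathrm{Cov}(F_a,F_b)$, and let $\theta$ be the sine of the angle between $a$ and $b$. Under (A1):*

1. $\Gamma(a,b)\prec\min(\lambda,\theta^{-1/m})$.
2. *If $R$ is a rotation with $\|R-Id\|\le\lambda^{-1/5}$, then $\Gamma(Ra,Rb)-\Gamma(a,b)\prec\lambda^{4/5}$.*
3. *Let $a$ and $b$ tend to a maximizer $a^*$ of $J$, with $\lambda^m\theta\to0$. The lower limit of $\Gamma(a,b)/(\lambda J^*)$ is at least $\sigma_1^2$. This ratio tends to $\sigma_1^2$ if $N\theta\to\infty$, and to $\sigma^2$ if $N\theta\to0$.*

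Set $Z_a=(F_a-EF_a)/\sqrt{\lambda J^*}$.

**Lemma 3.2** *Let $\mathcal A\subset\mathbb S$ be deterministic and of polynomial size. Let $(G_a)_{a\in\mathcal A}$ be a centered Gaussian vector whose covariances differ from those of $Z$ by $O(\lambda^{-c})$. There is $\kappa>0$ such that, uniformly in the thresholds $t_a$,*
$$P(\forall a,\ G_a\le t_a-\lambda^{-\kappa})-o(1)\le P(\forall a,\ Z_a\le t_a)\le P(\forall a,\ G_a\le t_a+\lambda^{-\kappa})+o(1).$$

We now cut a neighbourhood of $a^*$ into congruent cells. For $u\in[a^*]^\perp$, consider the rotation $R_u=\exp(u\,{}^ta^*-a^*\,{}^tu)$ and the chart $e(u)=R_ua^*$. Let
$$r=\lambda^{-2/3},\qquad r'=\lambda^{-3/4},\qquad\mathcal U=\{u\in r\mathbb Z^m:\|u\|\le\lambda^{-1/4+1/(24n)}\}.$$
Define the window, the cells and the corridors by
$$W=e\big(\mathcal U+[-\tfrac r2,\tfrac r2]^m\big),\qquad \mathcal C_u=R_u\,e\big([-\tfrac r2+r',\tfrac r2-r']^m\big),\qquad W'=W\setminus\bigcup_{u\in\mathcal U}\mathcal C_u .$$
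For $u\in\mathcal U$ and $\|v\|\le Cr$, we have $\|u\|\le\lambda^{-1/5}$ and $\|R_uR_v-R_{u+v}\|\le C\|u\|\|v\|=o(r')$. So the cells are at mutual distance at least $r'$. In the chart, $W'$ lies within $2r'$ of the faces of the cubes $u+[-r/2,r/2]^m$. This region has volume $O(\lambda^{-m/4-1/24})$.

Choose maximal $N^{-K}$-separated sets $\mathcal A_0\subset\mathcal C_0$ and $\mathcal A'\subset W'$, and put $\mathcal A_u=R_u\mathcal A_0$. Let $M$ and $M'$ be the maxima of centered Gaussian vectors with the covariance of $Z$ on $\mathcal A_0$ and on $\mathcal A'$ respectively. Finally, put $T=\sqrt{2m\log\lambda}$, $h^*=m-1/4$ and
$$g(h)=\begin{cases}\sigma_1\sqrt h+\sigma_2&\text{if }h\le\sigma_1^2/\sigma_2^2,\\ \sigma\sqrt{h+1}&\text{otherwise.}\end{cases}$$

**Lemma 3.3** *For fixed $h>0$, the maximum of $\lfloor\lambda^{mh}\rfloor$ independent copies of $M$ is $Tg(m-2/3+h)+o_P(T)$. Moreover, $M'\le Tg\big(h^*-\frac1{24m}\big)+o_P(T)$.*

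Since $0<\tau<1$, we have $1<\sigma_1^2/\sigma_2^2<3/2$. Thus $h^*=3/4$ lies in the first branch of $g$ when $n=2$, whereas $h^*\ge7/4$ lies in the second when $n\ge3$. This is why the plane is special. In both cases,
$$\beta:=\frac T{2g'(h^*)}=\beta_n\sqrt L,\qquad Tg(h^*)=\kappa_n\sqrt L .$$
Let $\omega=(\beta^2\lambda J^*)^{-1/4}$ and $\nu=(\omega/r)^m=\lambda^{5m/12+o(1)}$.

**Lemma 3.4** *There is $t_N\sim Tg(h^*)$ such that $\nu P(M>t_N+y/\beta)\to e^{-y}$, locally uniformly in $y\in\mathbb R$. For large $N$, the left side is at most $e^{-cy}$ for all $y\ge0$.*

**Proof of Theorem 2:** By (A2), $J(a)\le J^*-c\|a-a^*\|^2$ on the hemisphere centered at $a^*$. Theorem 1 with $\varepsilon=1/(24n)$ then shows that $\hat a\in W$ with probability tending to one. For $E\subset W$, put
$$Y(E)=\beta\Big(\sup_{a\in E}\frac{I(a)-\lambda J^*}{\sqrt{\lambda J^*}}-t_N\Big).$$

*Corridors.* Since $J\le J^*$, Lemmas 2.1 and 2.3 give $Y(W')\le\beta(\max_{\mathcal A'}Z-t_N)+o_P(1)$. As $g$ is strictly increasing, Lemmas 3.2 and 3.3 show that $Y(W')\to-\infty$ in probability.

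*Cells.* On a cell, $J$ varies by $O(r)$, and $\beta\sqrt\lambda\,r\to0$. Lemmas 2.1 and 2.3 therefore give, uniformly in $u\in\mathcal U$,
$$Y(\mathcal C_u)=\beta\big(\max_{\mathcal A_u}Z-t_N\big)-d_N(u/\omega)+o_P(1),\qquad d_N(v)=\omega^{-2}\Big(1-\frac{J(e(\omega v))}{J^*}\Big).$$
By (A2), $d_N(v)\to\frac12\langle v,Hv\rangle$ locally uniformly, and $d_N(v)\ge c\|v\|^2$ on the window.

Compare the vectors $(Z_a)_{a\in\mathcal A_u}$, $u\in\mathcal U$, with independent copies of the Gaussian vector defining $M$. Inside a cell, the covariances differ by $O_\prec(\lambda^{-1/5})$, by Lemma 3.1(2). Between cells we have $\theta\ge c\lambda^{-3/4}$, so they differ by $O_\prec(\lambda^{-1/4})$, by Lemma 3.1(1). Hence Lemma 3.2 applies.

Let $\mathcal B\subset\mathbb R^m$ be a box or the complement of a box. Put
$$E_{\mathcal B}=\bigcup_{u/\omega\in\mathcal B}\mathcal C_u,\qquad\Theta(\mathcal B)=\int_{\mathcal B}e^{-\langle v,Hv\rangle/2}dv .$$
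The points $u/\omega$ lie on a lattice with cell volume $1/\nu$. Lemma 3.4 and dominated convergence give, whenever $y_N\to y$,
$$\sum_{u/\omega\in\mathcal B}P\Big(M>t_N+\frac{y_N+d_N(u/\omega)}\beta\Big)\to e^{-y}\Theta(\mathcal B),$$
and the terms are uniformly small. Since $\beta\lambda^{-\kappa}\to0$, we obtain
$$P\big(Y(E_{\mathcal B})\le y,\ Y(E_{\mathcal B^c})\le y'\big)\to\exp\big(-e^{-y}\Theta(\mathcal B)-e^{-y'}\Theta(\mathcal B^c)\big).$$

*Conclusion.* The limit is the law of two independent Gumbel variables, which are almost surely distinct. Integrating over the event that the first is the larger one yields
$$P\big(\hat a\in E_{\mathcal B},\ Y(W)\le y\big)\to\frac{\Theta(\mathcal B)}{\Theta(\mathbb R^m)}\exp\big(-e^{-y}\Theta(\mathbb R^m)\big).$$
When $\hat a\in\mathcal C_u$, we have $\hat a-a^*=u+O(r+\|u\|^2)=u+o(\omega)$. The three assertions follow, with $i_N=\lambda J^*+\sqrt{\lambda J^*}\,(t_N+\beta^{-1}\log\Theta(\mathbb R^m))$. □

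### 3.3 Averaging the index

The slow rate in Theorem 2 is largely caused by the maximization, since the fluctuations of $I$ cancel under integration.

**Theorem 3** *Under (A1), for every bounded measurable $\varphi$ and every $\varepsilon>0$,*
$$\int_{\mathbb S}\varphi(a)I(a)\,da=\lambda\int_{\mathbb S}\varphi(a)J(a)\,da+O_P(N^\varepsilon).$$
*For Gaussian data with distinct eigenvalues, the ordered eigenvectors of $\int_{\mathbb S}I(a)\,a\,{}^ta\,da$ estimate all the principal axes with error $O_P(N^{-1/n+\varepsilon})$.*

**Proof:** Replacing $I(a)$ by $F_a$ has a negligible cost in $L^1$. Lemma 2.1 then gives the mean. By Lemma 3.1(1), the variance is $\prec\iint\min(\lambda,\theta^{-1/m})\,da\,db\le CL$.

In the Gaussian case, work in the principal basis. By symmetry, $\int J(a)\,a\,{}^ta\,da$ is diagonal. Let $a'$ be obtained from $a$ by exchanging coordinates $k$ and $l$. The corresponding diagonal entries differ by $\frac12\int(J(a)-J(a'))(a_k^2-a_l^2)\,da$, which has the sign of $s_k-s_l$ by Corollary 2.1. Eigenvectors of simple eigenvalues are locally Lipschitz functions of the matrix, and the result follows. □

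## 4 Illustration

### 4.1 Data spread around a curve

**Proposition 4.1** *Let $O$ be a bounded connected open set whose boundary has zero volume. Let $J^\eta$ be the limit index of the uniform law on $O$ convolved with $\mathcal N(0,\eta^2Id)$. As $\eta\to0$, uniformly in $a$,*
$$J^\eta(a)\to c_n\,\mathrm{vol}(O)^{-1/n}\,\mathrm{length}(P^aO).$$

**Proof:** Let $a_\eta\to a$. For $\eta\le1$, the densities share a bound $Ce^{-c\|x\|^2}$. They converge to $\mathbf 1_O/\mathrm{vol}(O)$, locally uniformly outside $\partial O$. For almost every $t$, the hyperplane $\{P^a=t\}$ meets $\partial O$ in a null set. For such $t$, the conditional expectation in (1), taken along $a_\eta$, tends to $\mathrm{vol}(O)^{-1/n}$ in the interval $P^aO$ and to $0$ outside its closure. Dominated convergence concludes. □

Consider the curve $\{(t,t^3-t):|t|\le2\}$. It lies on an exact one-dimensional AAC model with axis $(1,0)$. Let $O$ be its $\rho$-neighbourhood, for any $\rho>0$. The width of $O$ is maximal only along the diameter of the curve, which has direction $(1,3)$. On this axis the curve projects to $(3t^3-2t)/\sqrt{10}$, which is not monotone, and nearby axes behave in the same way. By Theorem 1, for small $\eta$, the selected axis almost surely folds the curve for all large $N$, although an injective axis exists.

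### 4.2 Discussion

The results concern the first axis, for independent observations with a density, when $N^{1/n}$ is large. In this regime nearest neighbours are determined by the noise. Noise-free data, regular designs and small samples in high dimension, such as the set of curves in [13], are not covered.

## 5 Conclusion

In large samples, the nearest neighbour index measures the dispersion (1) of a projection and can overlook its lack of injectivity. On Gaussian data it selects the PCA axis. Its maximizer has a normal limit law, but converges far more slowly than the $N^{-1/2}$ rate of PCA. Part of this loss is avoided by averaging the index.

## Appendix: Proof of Lemmas

### Preliminary estimates

We use Stone's lemma [10, Chapter 11]. There is $\gamma$, depending only on the dimension, such that $\mu\{y:\mu(B(y,x))\le\delta\}\le\gamma\delta$ for every $x$. Moreover, in the absence of ties, a point is the nearest neighbour of at most $\gamma$ others. In dimension one, $\gamma=2$.

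For fixed $a$, write $x\sim y$ if one of $B(x,y)$, $B(y,x)$, $S_a(x,y)$, $S_a(y,x)$ has mass at most $\delta$. This relation is symmetric and reflexive. Stone's lemma and the nesting of concentric balls and slabs give
$$\mu\{y:y\sim x\}\le C\delta,\qquad\text{and}\qquad z\sim x\ \text{ if $(x,y)$ is light and }z\in A_a(x,y)\cup\{x,y\}. \tag{2}$$

Introduce the local scales, a weight and a set of good points:
$$\ell=(Nf(x))^{-1/n},\quad w=\frac1{Nf_a(P^ax)},\quad j_a(x)=\frac{f(x)^{1+1/n}}{f_a(P^ax)},\quad\mathcal G=\{x:\|x\|\le L,\ \ell\le L^{-10}\}.$$
Then $\mu(\mathcal G^c)\prec1/N$, and
$$N^2f(x)^2\ell^mw=\lambda j_a(x),\qquad\int_{\|x\|\le L}\lambda j_a\ell\,dx=\int_{\|x\|\le L}\frac{f(x)}{f_a(P^ax)}dx\le2L. \tag{3}$$

Let $x\in\mathcal G$. By (A1), $\log f$ is $CL$-Lipschitz within distance one of $x$. For $|t-P^ax|\le1/L$, integration over a disc of radius $1/L$ gives $f_a(t)\ge cL^{-m}f(x)\ge1/N$. Also $|f_a'|\le CLf_a+N^{-2}$ by (A1), so $\log f_a$ is $CL$-Lipschitz on this interval. The lower bound on $f_a$ shows that
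$$w\le CL^m\ell^n\le CL\ell^2. \tag{4}$$

Use the coordinates
$$y=x+\ell u+wsa,\qquad u\in[a]^\perp,\ s\in\mathbb R. \tag{5}$$
Both $B(x,y)$ and $B(y,x)$ have mass at least $cf(x)\min(\|y-x\|,1/L)^n$. Both slabs have mass at least $cf_a(P^ax)\min(w|s|,1/L)$. Hence, if $(x,y)$ or $(y,x)$ is light, then
$$\|u\|\le CL,\qquad|s|\le CL^2. \tag{6}$$

Let $q_a(x)=\mu\{y:(x,y)\text{ or }(y,x)\text{ is light}\}$. It is at most $C\delta$ everywhere. On $\mathcal G$, (4) and (6) give $q_a\prec f\ell^mw\prec\ell/N$. With (3), we deduce
$$\int q_a\,d\mu\prec\lambda N^{-2},\qquad\int q_a^2\,d\mu\prec N^{-3}. \tag{7}$$

### Proof of Lemma 2.1

Up to a negligible term, $EF_a$ equals
$$EI(a)=N(N-1)\iint\big(1-\mu(A_a(x,y))\big)^{N-2}\mu(dx)\mu(dy). \tag{8}$$
Pairs that are not light contribute negligibly. Light pairs with $x\notin\mathcal G$ contribute at most $N^2\delta\mu(\mathcal G^c)\prec1$. So we may integrate over $x\in\mathcal G$ and over the region (6). There, (4) and the Lipschitz bounds give $f(y)=f(x)(1+O_\prec(\ell))$ and
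$$N\mu(B)=v_n\|u\|^n+O_\prec(\ell),\qquad N\mu(S_a)=2|s|+O_\prec(\ell),\qquad N\mu(B\cap S_a)\prec w/\ell\prec\ell .$$
Moreover $(1-p)^{N-2}=e^{-Np}+O(1/N)$ uniformly on $[0,1]$, and $1/N=O(\ell)$. By (3), the integrand in the variables $(x,u,s)$ is
$$\lambda j_a(x)\big(e^{-v_n\|u\|^n-2|s|}+O_\prec(\ell)\big),$$
and its integral is $\lambda c_n\int_{\mathcal G}j_a+O_\prec(1)$.

It remains to bound $\lambda\int_{\mathcal G^c}j_a$. The part where $\|x\|\le L$ is at most $2L^{11}$, by (3). The other part is at most $C\lambda\int e^{-c\max(L^2,t^2)/n}dt$, which is negligible. □

### Proof of Lemma 2.2

We control the conditional covariances through second differences, in the spirit of [7].

*A concentration principle.* Burkholder's inequality [4] states that martingale differences $d_l$ satisfy, for $p\ge2$,
$$\Big\|\sum d_l\Big\|_p\le C_p\Big\|\Big(\sum E[d_l^2|\mathcal F_{l-1}]\Big)^{1/2}\Big\|_p+C_p\big\|\max|d_l|\big\|_p .$$
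Let $E_l$ denote integration in $x^l$. Let $Y$ and $Y^1,\dots,Y^N$ be functions of the sample, where $Y^l$ does not depend on $x^l$. Then
$$Y-Y^l\prec\alpha\ \text{ and }\ E_l|Y-Y^l|\prec\alpha\lambda/N\ \text{ for all }l\quad\Longrightarrow\quad Y-EY\prec\alpha\sqrt\lambda. \tag{9}$$
Indeed, the martingale differences of $Y$ are $d_l=E[Y-Y^l|\mathcal F_l]-E[Y-Y^l|\mathcal F_{l-1}]\prec\alpha$. Truncation at $N^\varepsilon\alpha$ gives $E_l(Y-Y^l)^2\prec\alpha^2\lambda/N$, and hence the same bound for $E[d_l^2|\mathcal F_{l-1}]$.

*Counting light pairs.* Let $\mathcal Y$ be the sample deprived of some fixed indices. Let $\Lambda$ be its number of light pairs, and put $\mathcal Q=\sum_{z\in\mathcal Y}q_a(z)$. Bernstein's inequality, (2) and (7) give $\mathcal Q\prec\lambda/N$ and $\#\{z\in\mathcal Y:z\sim y\}\prec1$ for each $y$. These bounds control the number of light pairs involving $x^l$, so (9) applies to $\Lambda$ with $\alpha=1$. Since $E\Lambda\prec\lambda$ by (7), we get $\Lambda\prec\lambda$.

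*Differences.* Put $D_xF_a(\mathcal Y)=F_a(\mathcal Y\cup\{x\})-F_a(\mathcal Y)$. A pair $(z,z')$ is created or destroyed only if $z=x$, or if $x$ becomes the nearest neighbour of $z$, in $\mathbb R^n$ or in projection. Hence $|D_xF_a|\le C$ almost everywhere.

The contribution of a light pair $(z,z')$ depends on the presence of $x$ only if $x\in A_a(z,z')\cup\{z,z'\}$. Therefore
$$\int|D_xF_a(\mathcal Y)|\,\mu(dx)\le C(\delta\Lambda+\mathcal Q)\prec\lambda/N. \tag{10}$$
For the same reason and by (2), $D_xD_yF_a(\mathcal Y)\ne0$ requires a light pair $(z,z')$ in $\mathcal Y\cup\{x,y\}$ with $x\sim z$ and $y\sim z$. Thus either $x\sim y$, or $x\sim z\sim y$ for some $z\in\mathcal Y$. It follows that
$$\int|D_xD_yF_a(\mathcal Y)|\,\mu(dx)\prec1/N. \tag{11}$$
Distinguishing whether two, one or none of $z,z'$ belong to $\mathcal Y$, we also get
$$\iint|D_xD_yF_a(\mathcal Y)|\,\mu(dx)\mu(dy)\le C\Big(\delta^2\Lambda+\delta\mathcal Q+\int q_a\,d\mu\Big)\prec\lambda/N^2. \tag{12}$$

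*Conclusion.* Let $\mathcal X^k$ be the sample without $x^k$, and put $\phi_a(x)=E[D_xF_a(\mathcal X^k)|\mathcal F_{k-1}]$. Then $\Delta_k(a)=\phi_a(x^k)-\int\phi_a\,d\mu$ is bounded, and (10) gives $V_k(a,a)\prec\lambda/N$. Burkholder's inequality yields $F_a-EF_a\prec\sqrt\lambda$.

By (10) again, $V_k(a,b)=Y+O_\prec(\lambda^2/N^2)$ with $Y=\int\phi_a\phi_b\,d\mu$, and $\lambda^2/N^2\le1/N$. Define $Y^l$ in the same way with $x^l$ also deleted if $l<k$, and put $Y^l=Y$ otherwise. For $l<k$,
$$|Y-Y^l|\le C\sum_{a'\in\{a,b\}}E\Big[\int|D_xD_{x^l}F_{a'}(\mathcal X^k\setminus\{x^l\})|\,\mu(dx)\,\Big|\,\mathcal F_{k-1}\Big].$$
By (11) and (12), the principle (9) applies with $\alpha=1/N$. □

### Proof of Lemma 2.3

Outside an event of negligible probability, all observations have norm at most $L$, their mutual distances are distinct, and $I=F$ on $\mathcal A$. Let $x^j$ be the nearest neighbour of $x^i$. If $(x^i,x^j)$ is preserved by exactly one of $a$ and $b$, there is a third index $k$ such that
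$$\big|\,|P^a(x^j-x^i)|-|P^a(x^k-x^i)|\,\big|\le4LN^{-K}. \tag{13}$$
Suppose that this happens for more than $3n\gamma$ indices $i$. By Stone's lemma, we can select successively $n$ triples $(i,j,k)$ satisfying (13), such that each $j$ is absent from the earlier triples.

Fix $a$ and such a list of triples, and integrate the variables $x^j$ in reverse order. Since $f_a\le C$, the $n$ inequalities hold with probability at most $(CLN^{-K})^n$. A union bound gives the total probability $CN^{Km+3n}(CLN^{-K})^n=O(N^{-3/2})$. □

### Proof of Lemma 3.1

*Reduction to a single pair.* We claim that $\Gamma(a,b)=\Gamma_0(a,b)+O_\prec(1)$, where
$$\Gamma_0(a,b)=N(N-1)\iint\Big[\big(1-\mu(A_a(x,y)\cup A_b(x,y))\big)^{N-2}+\big(1-\mu(A_a(x,y)\cup A_b(y,x))\big)^{N-2}\Big]\mu(dx)\mu(dy).$$
Expand the covariance over couples of ordered pairs. For couples sharing an index, the products of expectations add up to $O_\prec(\lambda^2/N)=O_\prec(1)$, by (7). If both indices are shared, the expectations of products add up to $\Gamma_0$, up to a negligible term. If exactly one is shared, they add up to at most $CN^3\int q_aq_b\,d\mu\prec1$.

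Consider now disjoint light pairs $(x,y)$ and $(x',y')$, with $A=A_a(x,y)$ and $A'=A_b(x',y')$. We must integrate
$$\mathbf 1\{x',y'\notin A;\ x,y\notin A'\}(1-\mu(A\cup A'))^{N-4}-(1-\mu(A))^{N-2}(1-\mu(A'))^{N-2}.$$
Since $\mu(A),\mu(A')\le2\delta$, its absolute value is at most
$$N\mu(A\cap A')+CN\delta^2+\mathbf 1_A(x')+\mathbf 1_A(y')+\mathbf 1_{A'}(x)+\mathbf 1_{A'}(y).$$
Let $p_a(z)$ be the $\mu\otimes\mu$-mass of the light pairs with $z\in A_a(x,y)$. By (2), $p_a(z)\le\int_{x\sim z}q_a\,d\mu$. Schur's test then gives $\|p_a\|_2\le C\delta\|q_a\|_2$ in $L^2(\mu)$. By (7), the disjoint pairs contribute at most
$$CN^4\Big(N\int p_ap_b\,d\mu+N\delta^2\int q_a\,d\mu\int q_b\,d\mu+\int(p_aq_b+p_bq_a)\,d\mu\Big)\prec1 .$$
This proves the claim. Note also that $\Gamma_0\le2EI(a)=O(\lambda)$.

*Assertion 1.* As in Lemma 2.1, up to $O_\prec(1)$, we may restrict the integral to $x\in\mathcal G$ and to points $y$ satisfying (6) for both axes. Then $\|y-x\|\prec\ell$, $|P^a(y-x)|\prec w$ and, by (4), $|P^b(y-x)|\prec\ell^n$. These points $y$ fill a volume
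$$\prec\ell^mw\min(1,\ell^m/\theta)\le\ell^mw\cdot\ell\,\theta^{-1/m}.$$
By (3), $\Gamma_0\prec1+\theta^{-1/m}\int_{\mathcal G}\lambda j_a\ell\prec\theta^{-1/m}$.

*Assertion 2.* The quantity $\Gamma_0(Ra,Rb)$ is $\Gamma_0(a,b)$ computed for the density $f\circ R$. On $\{\|x\|\le L\}$, we have $f\circ R=f\cdot(1+O(L^2\lambda^{-1/5}))$. So the mass of any set changes by such a factor, up to a negligible term. Where the union has mass larger than $\delta$, the integrand is negligible for both densities. Elsewhere it changes by a factor $1+O(L^4\lambda^{-1/5})$. Since $\Gamma_0=O(\lambda)$, the assertion follows.

*Assertion 3.* Use the coordinates (5) on the whole space, identifying $[a]^\perp$ with $\mathbb R^m$, and divide by $\lambda$. The integrand of (8) converges pointwise to $j_{a^*}(x)e^{-v_n\|u\|^n-2|s|}$, and its integral converges to $J^*$. By Scheffé's lemma it converges in $L^1$. It dominates both terms of $\Gamma_0$, so pointwise limits suffice.

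Fix $(x,u,s)$. After multiplication by $N$, the masses behave as follows.

- The union of the balls gives $v_n\|u\|^n$ in the first term, and $v_n\|u\|^n/\rho_n$ in the second. Integration in $u$ produces $c_n$ and $\tau c_n$. Intersections of a ball with a slab vanish in the limit.
- Since $\lambda^m\theta\to0$, we have $P^b(y-x)=ws+o(1/N)$. Each slab therefore gives $2|s|$, and the union of two slabs gives at most $4|s|$.
- If $N\theta\to\infty$, this union gives exactly $4|s|$. Indeed, the two-dimensional marginals of $f$ are bounded, so the intersection has mass $O(N^{-2}/\theta)$.
- If $N\theta\to0$, the axis $b$ can be replaced by $a$. Indeed, a point $z$ in the symmetric difference of the corresponding slabs lies within $C\theta(1+\|z\|)$ of one of two hyperplanes. By (A1), these points have mass $O(\theta)$. The union then gives $2|s|$ in the first term and $3|s|$ in the second.

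Since $\int e^{-k|s|}ds=2/k$, the two limits are $(1+\tau)/2$ and $1+2\tau/3$. Fatou's lemma gives the lower bound in general. □

### Proof of Lemma 3.2

We apply Lindeberg's method to a smooth maximum, as in [2, 8]. We work with $F-EF$, the thresholds being rescaled accordingly. Let $\eta=\lambda^{-1/2+2\kappa}$. Fix a smooth nonincreasing function $\varphi$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put
$$\psi(z)=\varphi\Big(\log\sum_ae^{\eta(z_a-t_a)}\Big),\qquad\pi_a(z)=e^{\eta(z_a-t_a)}\Big/\sum_be^{\eta(z_b-t_b)} .$$
The function $\psi$ lies between the indicators of $\{\max(z_a-t_a)\le-\eta^{-1}\log|\mathcal A|\}$ and $\{\max(z_a-t_a)\le\eta^{-1}\}$. Differentiation and Jensen's inequality give
$$\sum_{a,b}|\partial_a\partial_b\psi|\le C\eta^2,\qquad|\partial_v^3\psi(z)|\le C\eta^3\sum_a\pi_a(z)|v_a|^3,\qquad\pi_a(z+v)\le e^{2\eta\|v\|_\infty}\pi_a(z).$$

Let $\xi_k$ be centered Gaussian vectors with covariances $EV_k$, independent of each other and of the sample. Put $z_k=\sum_{l<k}\Delta_l+\sum_{l>k}\xi_l$, and expand $E\psi(z_k+\Delta_k)-E\psi(z_k+\xi_k)$ around $z_k$. The first order terms vanish. Lemma 2.2 bounds the others.

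- The second order terms differ by at most $C\eta^2E\max_{a,b}|V_k-EV_k|\prec\eta^2\sqrt\lambda/N$.
- Since $\|\Delta_k\|_\infty\le C$, the first remainder is at most $C\eta^3E\sum_a\pi_a(z_k)V_k(a,a)\prec\eta^3\lambda/N$.
- The second remainder is at most $C\eta^3E\|\xi_k\|_\infty^3\prec\eta^3(\lambda/N)^{3/2}$.

The sum over $k$ is $\prec\lambda^{-1/2+6\kappa}$. Next, by Gaussian interpolation, replacing $\sum\xi_k$ by $\sqrt{\lambda J^*}\,G$ changes $E\psi$ by at most $C\eta^2\lambda^{1-c}=C\lambda^{4\kappa-c}$. Choose $\kappa<\min(1/12,c/4)$. Since $(1+\log|\mathcal A|)/\eta=o(\lambda^{1/2-\kappa})$, the lemma follows. □

### Proof of Lemma 3.3

We use two known results.

The first concerns Derrida's generalized random energy model [3, 5, 9]. Let $\xi_i$ and $\xi_{ij}$ be independent standard normal variables, with $i\le\lambda^{mh+o(1)}$ and $j\le\lambda^{mk+o(1)}$, where $h,k>0$. Then
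$$T^{-1}E\max_{i,j}(\sigma_1\xi_i+\sigma_2\xi_{ij})\to g(h,k):=\max\{\sigma_1y_1+\sigma_2y_2:\ y_1^2\le h,\ y_1^2+y_2^2\le h+k\}. \tag{14}$$
This function is continuous, and $g(h,1)=g(h)$.

The second is the Sudakov–Fernique inequality [12]. If two centered Gaussian vectors of size $p$ satisfy $E(X_i-X_j)^2\le E(X'_i-X'_j)^2+\eta$ for all $i,j$, then $E\max X\le E\max X'+\sqrt{\eta\log p}$. This reduces to the usual case $\eta=0$ by adding independent noise to $X'$. For vectors of polynomial size, an error $\eta=o(1)$ thus costs $o(T)$.

Let $X$ consist of $\lfloor\lambda^{mh}\rfloor$ independent copies of the vector defining $M$, and put $h'=m-2/3+h$. Fix a small $\varepsilon>0$. The estimates of Lemma 3.1(3) hold along arbitrary sequences, hence uniformly in what follows.

*Upper bound.* In each copy, cut the chart into large cubes of side $\lambda^{-m-\varepsilon}$, and cut these into small cubes of side comparable to $\lambda^{-n-\varepsilon}$. There are $O(\lambda^{m(h'+\varepsilon)})$ large cubes in all, each containing $O(\lambda^m)$ small ones. The covariance is $\sigma^2+o(1)$ within a small cube, and at least $\sigma_1^2-o(1)$ within a large one. It is always at least $-o(1)$, because $\Gamma_0\ge0$. Comparison with (14) gives $E\max X\le Tg(h'+\varepsilon)+o(T)$.

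*Lower bound.* Keep only of the order of $\lambda^{m(h'-\varepsilon)}$ large cubes, those of a same copy being at distance at least $\lambda^{-m+\varepsilon}$ from each other. In each of them, keep of the order of $\lambda^{m(1-2\varepsilon)}$ points of the net, at mutual distance at least $\lambda^{-n+\varepsilon}$. By Lemma 3.1(1) and (3), their covariances are those of (14), up to $o(1)$. Hence $E\max X\ge Tg(h'-\varepsilon,1-2\varepsilon)-o(T)$.

*Corridors.* The side of a large cube is smaller than $r'$. By the volume bound of Section 3.2, $W'$ meets $O(\lambda^{m(h^*+\varepsilon)-1/24})$ large cubes. The upper bound argument gives $EM'\le Tg(h^*-\frac1{24m}+\varepsilon)+o(T)$.

Now let $\varepsilon\to0$. By Gaussian concentration, these maxima differ from their expectations by $O_P(1)$. □

### Proof of Lemma 3.4

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Ehrhard's inequality [11] states that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. Hence $t\mapsto\Phi^{-1}(P(M\le t))$ is concave, a fact also exploited in [18].

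Its inverse $Q$ is convex and increasing, and $M$ has the law of $Q(\xi)$ with $\xi$ standard normal. Let $\bar\sigma^2=\sigma^2+o(1)$ be the largest variance on $\mathcal A_0$. A union bound gives $\limsup_{z\to\infty}Q(z)/z\le\bar\sigma$. By convexity, $Q$ is $\bar\sigma$-Lipschitz.

The maximum of $\lfloor\lambda^{mz^2}\rfloor$ independent standard normal variables is $Tz+o_P(T)$. Lemma 3.3 therefore gives
$$Q(Tz)/T\to g(m-2/3+z^2)\qquad\text{for all }z>0 .$$
Put $z_0=\sqrt{5/12}$, so that $m-2/3+z_0^2=h^*$. The functions on the left are convex, and their limit is smooth near $z_0$. Consequently, the one-sided derivatives of $Q$ at any point $Tz_0+o(T)$ converge to $2z_0g'(h^*)=Tz_0/\beta$.

Define $\zeta$ by $\nu\bar\Phi(\zeta)=1$, and let $t_N=Q(\zeta)$. Then $\zeta\sim Tz_0$ and $t_N\sim Tg(h^*)$. The convergence of the derivatives shows that, locally uniformly in $y$,
$$Q^{-1}(t_N+y/\beta)=\zeta+\frac{y+o(1)}\zeta .$$
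The first assertion follows from $\bar\Phi(\zeta+y/\zeta)/\bar\Phi(\zeta)\to e^{-y}$.

For $y\ge0$, the Lipschitz bound gives $Q^{-1}(t_N+y/\beta)\ge\zeta+y/(\beta\bar\sigma)$. Since $\bar\Phi(\zeta+s)\le e^{-\zeta s}\bar\Phi(\zeta)$ for $s\ge0$, and $\zeta/(\beta\bar\sigma)\ge c$, the second assertion follows. □
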